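# Minimax Rates and a Computational Barrier for Testing Conditional Independence Between Binary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two graphs on the same $n$ vertices are often compared after conditioning on observed community labels, and existing theory keeps the number $K$ of labels fixed. We determine, up to constant factors and for every $K$, the smallest average community covariance that any test can detect. The rate has five regimes, and it tends to zero exactly when $K=o(n^2/\log n)$. A quadratic-time test that is valid in finite samples attains the rate $\sqrt K/n+K/n^{3/2}$, which is optimal for $K\le n^{5/4}$. Under the planted clique hypothesis, no polynomial-time test improves on it by a power of $n$. Thus the problem has a statistical–computational gap even though every label is observed. For $K=n^\gamma$ with $3/2<\gamma<2$, dependence of constant strength on a constant fraction of the vertex pairs can be detected, but not efficiently. When dependence is measured in mean square, a gap already occurs with fewer communities than vertices.

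## 1 Introduction

A basic statistical question is whether two variables remain associated once a third is held fixed. Its difficulty depends on the range of the third variable. If that variable is continuous, no valid test has power without further assumptions (Shah and Peters 2020), such as smoothness (Neykov et al. 2021). For two binary variables and a third with $R$ values, Canonne et al. (2018) showed that detecting dependence of size $\varepsilon$ takes on the order of
$$\max\big\{R^{1/2}/\varepsilon^2,\ \min(R^{7/8}/\varepsilon,\ R^{6/7}/\varepsilon^{8/7})\big\}$$
independent observations. An efficient test attains this bound.

The same question arises for two graphs with matched vertices. Shared communities make the graphs look alike, so one asks whether the edges are dependent given the communities. Shen et al. (2019) defined a correlation for each pair of communities and studied the resulting test when every community grows. Song et al. (2023) obtained a chi-square limit for a fixed number of recoverable communities. They also showed, by reduction from planted clique, that correlation on a small unlabelled set of vertices can be hard to detect. Sawaya and Olhede (2026) developed blockwise tests from motif counts.

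These results do not say how finely one can afford to condition. Conditioning jointly on $d$ binary vertex attributes gives $K=2^d$ labels, with very unequal frequencies, and $K$ quickly exceeds $n$. Nor does the theory for independent observations apply, since the vertex pairs share only $n$ labels. Formally substituting $n^2$ observations and $R=K^2$ above would suggest that testing stops at $K=n^{7/6}$.

In this paper we find the minimax detection rate for every $K$ and arbitrary label frequencies. Testing remains possible up to $K\asymp n^2/\log n$, and efficient testing up to $K\asymp n^{3/2}$. The planted clique hypothesis implies that the second exponent cannot be improved. The cause of the gap is specific to graphs. A sample reveals the labels but not their probabilities, and the few vertex pairs that witness a dependence can form a hidden submatrix.

Several tools come from earlier work. The estimation of a squared covariance from four observations, and the matching of three moments, are due to Canonne et al. (2018). Hiding rare labels among frequent ones goes back to Batu et al. (2013) and Diakonikolas and Kane (2016). Our scan and its second moment analysis are related to submatrix detection (Butucea and Ingster 2013), and our reduction follows the approach of Berthet and Rigollet (2013) and Ma and Wu (2015). Proofs are collected in the appendix.

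## 2 Defining Graph Dependence

### 2.1 The Stochastic Block Model

Graphs are undirected and have no self-loops. The labels $Y_1,\dots,Y_n$ are i.i.d. from an unknown distribution $\pi$ on $\{1,\dots,K\}$. Each pair of communities, called a *cell*, has an unknown law $\mu_{kl}=\mu_{lk}$ on $\{0,1\}^2$. Given the labels, the pairs $(\mathbf A_1(i,j),\mathbf A_2(i,j))$ for $i<j$ are independent with laws $\mu_{Y_iY_j}$. We observe both graphs and all labels. There is no restriction on $\pi$ or $\mu$.

### 2.2 Conditional Independence between Graphs

**Definition 1.** The graphs are *conditionally independent* if $\mu_{kl}$ is a product law whenever $\pi_k\pi_l>0$.

This is the null hypothesis of Shen et al. (2019). We fix error levels $\alpha,\beta>0$ with $\alpha+\beta<1$. The constants $c$, $C$ and $n_0$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $\alpha$ and $\beta$.

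## 3 Population Covariances

### Average Community Covariance

Let $\Sigma(k,l)$ be the covariance of the two coordinates under $\mu_{kl}$, and define
$$\Delta=\sum_{k,l}\pi_k\pi_l|\Sigma(k,l)|,\qquad \Delta_2=\sum_{k,l}\pi_k\pi_l\Sigma(k,l)^2 .$$
Each vanishes exactly under the null. Moreover, $2\Delta$ is the average total variation distance between $\mu_{kl}$ and the product of its marginals.

**Definition 2.** The *detection radius* $\varepsilon^*(n,K)$ is the infimum of all $\varepsilon$ for which some test has level $\alpha$ over the null and power at least $1-\beta$ whenever $\Delta\ge\varepsilon$.

The radius is at most $1/4$, and it is nondecreasing in $K$.

### Population Properties

For distinct vertex pairs $e,f$, put
$$D(e,f)=\tfrac12\big(\mathbf A_1(e)-\mathbf A_1(f)\big)\big(\mathbf A_2(e)-\mathbf A_2(f)\big).$$
If both pairs lie in cell $(k,l)$, then $D(e,f)$ has mean $\Sigma(k,l)$ given the labels. Four pairs therefore give an unbiased estimate of $\Sigma(k,l)^2$. Three pairs can carry no information at all.

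**Theorem 1.** *For $0<t\le1/32$ there are priors $\nu_0,\nu_1$ on the laws on $\{0,1\}^2$ such that $\nu_0$ is supported on product laws and $|\Sigma|=t/4$ under $\nu_1$. If $Q_j^r$ is the law of $r$ i.i.d. draws from $\mu\sim\nu_j$, then*

- *$Q_1^r=Q_0^r$ for $r\le3$;*
- *$|Q_1^r/Q_0^r-1|\le Ct^2$ for $r\le81$.*

## 4 Sample Method and Optimality

### 4.1 Sample Statistics and Independence Testing

- **Input:** The graphs, the labels, and the level $\alpha$. Set $L=\log(n/\alpha)$.

- **Step 1:** Call the first $\lfloor n/2\rfloor$ vertices *rows* and the others *columns*. Let $n_k$ and $n'_k$ count the rows and columns with label $k$. Within each label and each side, pair the first vertex with the second, the third with the fourth, and so on. Call these pairs *twins*.

- **Step 2 (Sum Test):** For each ordered $(k,l)$, divide its $n_kn'_l$ row–column pairs into $m_{kl}=\lfloor n_kn'_l/4\rfloor$ disjoint groups $(e_1,e_2,e_3,e_4)$, using only the labels. Let $\hat\Sigma(k,l)$ and $\hat\Sigma'(k,l)$ be the averages of $D(e_1,e_2)$ and $D(e_3,e_4)$ over these groups. Let $q$ be the number of $(k,l)$ with $m_{kl}>0$. Reject if
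$$T=\sum_{k,l:\,m_{kl}>0}m_{kl}\,\hat\Sigma(k,l)\hat\Sigma'(k,l)>\sqrt{q/\alpha}.$$

- **Step 3 (Row Test):** For each label with at least four rows, take its first four rows $i_1,\dots,i_4$ and average $D(i_1j,i_2j)D(i_3j,i_4j)$ over all columns $j$. Reject if any of these averages exceeds $\sqrt{L/n}$.

- **Step 4 (Scan Test):** For a row twin $a=(i,i')$ and a column twin $b=(j,j')$, let $Z_{ab}=D(ij,ij')D(i'j,i'j')$. Reject if, for some $1\le s\le n$, there are nonnegative integer vectors $u,v$, each with sum $s$, such that
$$u^\top Zv>\|u\|_2\|v\|_2\sqrt{sL}.$$

- **Output:** The *fast test* is Step 2 alone. The *full test* rejects if any of Steps 2–4 rejects.

#### Computational Complexity

Steps 1–3 take $O(n^2)$ operations, while Step 4 is an exhaustive search. No step uses $K$ or $\pi$.

#### On Weighted Graphs

The rates below also hold for edge weights in a fixed finite set, with dependence measured in total variation. For the upper bounds, test every pair of weight indicators with a Bonferroni correction. The lower bounds apply because binary graphs are a special case.

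### 4.2 Validity and Minimax Optimality

Define
$$\varepsilon_1=\frac{\sqrt K}{n}+\frac{K}{n^{3/2}},\qquad 
\varepsilon_2=(\log n)^{1/4}\left[\frac1{n^{1/4}}+\min\left\{\frac{K^{11/8}}{n^2},\frac{K^{1/4}}{n^{1/2}}\right\}\right].$$

**Theorem 2.** *Both tests have level $\alpha$ conditionally on the labels, for every $n\ge2$. For $n\ge n_0$ and every $K$:*

- *the fast test has power at least $1-\beta$ when $\Delta\ge C\varepsilon_1$;*
- *the full test has power at least $1-\beta$ when $\Delta\ge C\min(\varepsilon_1,\varepsilon_2)$.*

These bounds cannot be improved by any test, including the logarithmic factor.

**Theorem 3.** *For $n\ge n_0$ and every $K\ge1$,*
$$\varepsilon^*(n,K)\asymp\min\{1,\varepsilon_1,\varepsilon_2\}.$$

Reading off the formula gives the following.

**Corollary 1.** *The detection radius tends to zero if and only if $K=o(n^2/\log n)$. The fast test is rate-optimal for all $K\le n^{5/4}$.*

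### 4.3 The Computational Barrier

We use the planted clique hypothesis in the following standard form (see Hajek et al. 2015).

**Hypothesis PC.** Let $\kappa\le M^{1/2-\eta}$ for a fixed $\eta>0$. Consider distinguishing $G(M,1/2)$ from the same graph with a clique added on $\kappa$ uniformly chosen vertices. For every randomized polynomial-time test, the sum of the two error probabilities has limit inferior at least one as $M\to\infty$.

Say that a family of alternatives is *hard* if no randomized polynomial-time test has level $\alpha$ and power $1-\beta$ against it for all large $n$.

**Theorem 4.** *Assume PC, and let $K=\lfloor n^\gamma\rfloor$ with $\gamma$ rational.*

- *If $1<\gamma\le3/2$, then $\Delta\ge n^{-\eta}K/n^{3/2}$ is hard for every $\eta>0$.*
- *If $\gamma>3/2$, then $\Delta\ge\varepsilon_0$ is hard, for a universal constant $\varepsilon_0>0$.*

Together with Theorem 2, this identifies the polynomial-time rate as $\min(1,\varepsilon_1)$, up to arbitrarily small powers of $n$.

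The barrier does not require more labels than vertices.

**Theorem 5.** *Let $K\le n$ and $n\ge n_0$. The full test has power at least $1-\beta$ when*
$$\Delta_2\ge C\left(\frac1n+\frac{K^{11/8}\sqrt{\log n}}{n^2}\right).$$
*Under PC, if $K=\lfloor n^\gamma\rfloor$ with rational $0<\gamma\le1$, then $\Delta_2\ge K^{3/2-\eta}/n^2$ is hard for every $\eta>0$.*

Mean-square separation therefore has a polynomial gap whenever $2/3<\gamma\le1$.

## 5 The Phase Diagram

For $K=\lfloor n^\gamma\rfloor$, the results for $\Delta$ are as follows. The last column assumes PC and ignores arbitrarily small powers of $n$.

| Range of $\gamma$ | Detection radius | Polynomial-time rate |
|---|---|---|
| $0\le\gamma\le1$ | $\sqrt K/n$ | the same |
| $1\le\gamma\le5/4$ | $K/n^{3/2}$ | the same |
| $5/4<\gamma\le14/11$ | $(\log n/n)^{1/4}$ | $K/n^{3/2}$ |
| $14/11\le\gamma<4/3$ | $K^{11/8}(\log n)^{1/4}/n^2$ | $K/n^{3/2}$ |
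| $4/3<\gamma<2$ | $(K\log n/n^2)^{1/4}$ | $\min(1,K/n^{3/2})$ |

The gap opens at $\gamma=5/4$. It closes at the single point $\gamma=4/3$, where the radius is $n^{-1/6}$, and then opens again.

The exponents have a simple interpretation. Spread mass $\delta$ over $K$ rare labels, and give the cells among them covariance of order $t$, so that $\Delta\asymp\delta^2t$. These labels produce about $N=\delta^2n^2/K$ twins. Another $n$ labels, each with probability about $1/n$, produce many irrelevant twins that look the same. The signal is then a hidden $N\times N$ submatrix of $Z$ with mean of order $t^2$.

The sum test sees this submatrix when $t^2N^2\gg n$, and the scan sees it when $t^4N\gg\log n$. Once $\delta\gg K^{3/4}/n$, some rare label occurs four times, and the row test can use it. Taking $N$ just below $\sqrt n$ and $t$ constant gives planted clique.

## 6 Conclusion

We have determined the detection radius for conditional independence between two binary graphs with observed labels and, under PC, the exponent attainable in polynomial time. With $d$ binary attributes, a small fixed amount of dependence is detectable up to $d\approx2\log_2n$, and efficiently detectable up to $d\approx\frac32\log_2n$.

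Some questions remain. Our tests are valid for sparse graphs, but the rates are worst-case over edge densities and should improve under a sparsity constraint. We have not proved that the exponent $11/8$ in Theorem 5 is optimal. Finally, the results are theoretical, and the thresholds have not been tuned for practical use.

## References

Batu T, Fortnow L, Rubinfeld R, Smith WD, White P (2013) Testing closeness of discrete distributions. *J. ACM* 60(1).

Berthet Q, Rigollet P (2013) Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Butucea C, Ingster YI (2013) Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19(5B).

Canonne CL, Diakonikolas I, Kane DM, Stewart A (2018) Testing conditional independence of discrete distributions. *STOC*.

Diaconis P, Freedman D (1980) Finite exchangeable sequences. *Ann. Probab.* 8(4).

Diakonikolas I, Kane DM (2016) A new approach for testing properties of discrete distributions. *FOCS*.

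Hajek B, Wu Y, Xu J (2015) Computational lower bounds for community detection on random graphs. *COLT*.

Ma Z, Wu Y (2015) Computational barriers in minimax submatrix detection. *Ann. Statist.* 43(3).

Neykov M, Balakrishnan S, Wasserman L (2021) Minimax optimal conditional independence testing. *Ann. Statist.* 49(4).

Sawaya K, Olhede S (2026) Dependencies in multiplex networks: a motif count approach. arXiv:2603.26225.

Shah RD, Peters J (2020) The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48(3).

Shen C, Arroyo J, Xiong J, Vogelstein JT (2019) Community correlations and testing independence between binary graphs. arXiv:1906.03661.

Song Y, Priebe CE, Tang M (2023) Independence testing for inhomogeneous random graphs. arXiv:2304.09132.

# APPENDIX

## Theorem Proofs

### Proof of Theorem 1

Code the outcomes as $(z_1,z_2)\in\{\pm1\}^2$, and write a law as $(1+p_1z_1+p_2z_2+wz_1z_2)/4$. Then $\Sigma=(w-p_1p_2)/4$. Let $s_1,s_2,s_3$ be independent uniform signs. Independently, let $g\in\{\pm t\}$ have mean $-16t^2$. Define
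$$\nu_0:\quad p_1=s_1\sqrt{1/16+s_3t},\qquad p_2=s_2\sqrt{1/16-s_3t},\qquad w=p_1p_2,$$
$$\nu_1:\quad p_1=s_1/4,\qquad p_2=s_2/4,\qquad w=s_1s_2(1/16+g).$$
Every outcome has probability at least $1/10$, and $|\Sigma|=t/4$ under $\nu_1$.

Each probability under $Q_j^r$ is a fixed linear combination of the moments $E\,p_1^{i_1}p_2^{i_2}w^{i_3}$ of degree at most $r$. Under both priors, such a moment vanishes unless $i_1,i_2,i_3$ have the same parity. In degrees one to three, the remaining moments agree:
$$Ep_1^2=Ep_2^2=\tfrac1{16},\qquad Ew^2=Ep_1p_2w=\tfrac1{256}-t^2 .$$
In degree at most $81$, every remaining moment equals $4^{-(i_1+i_2+2i_3)}+O(t^2)$ under both priors, because $Es_3=0$ and $Eg=O(t^2)$. Since $Q_0^r\ge10^{-r}$, both claims follow. ∎

### Proof of Theorem 2

**(1) Level.** Condition on the labels, and put $S=\sum m_{kl}\Sigma(k,l)^2$. The variables $\hat\Sigma(k,l)$ and $\hat\Sigma'(k,l)$ are all independent, with mean $\Sigma(k,l)$ and variance at most $1/(4m_{kl})$. Hence
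$$ET=S,\qquad \operatorname{Var}T\le S/2+q/16. \tag{A1}$$
Under the null, the sum test rejects with probability at most $\alpha/16$.

The terms in Steps 3 and 4 lie in $[-1/4,1/4]$, and they are centered under the null. By Hoeffding's inequality, each of at most $n/8$ row averages exceeds its threshold with probability at most $e^{-4L}$. Each of at most $n^{2s}$ pairs $(u,v)$ does so with probability at most $e^{-8sL}$. Each union bound is at most $\alpha/8$, which proves validity.

Since $q\le(K\wedge n)^2$, (A1) and Chebyshev's inequality also give:

> **(S)** Given labels with $S\ge C(K\wedge n)$, the sum test rejects with probability at least $1-\beta/4$.

**(2) A Poisson subsample.** Discard labels with $\pi_k=0$. Extend the row labels and the column labels to two i.i.d. sequences, and keep an initial segment of each, with independent $\mathrm{Poisson}(n/4)$ lengths. With probability $1-o(1)$ all kept terms are actual vertices, and then the kept twins are twins of Step 1. The kept label counts $P_k,P'_k$ are independent Poisson variables with means $\lambda_k=n\pi_k/4$.

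For $P\sim\mathrm{Poisson}(\lambda)$, $j\in\{2,4\}$ and $V=\lfloor P/j\rfloor$, we have
$$EV\ge c(\lambda^j\wedge\lambda),\qquad \operatorname{Var}V\le C\,EV,\qquad \Pr(V=0)\le e^{-c(\lambda^j\wedge\lambda)}. \tag{A2}$$
For $\lambda\le1$, this holds because $EV$, $EV^2$ and $\Pr(V>0)$ all have order $\lambda^j$. For $\lambda\ge1$, use $|V-P/j|<1$ and the Poisson lower tail.

If $\xi_k,\xi'_l$ are independent with mean one and variances $v_k,v'_l$, then
$$\operatorname{Var}\sum_{k,l}a_{kl}\xi_k\xi'_l=\sum_kv_k\Big(\sum_la_{kl}\Big)^2+\sum_lv'_l\Big(\sum_ka_{kl}\Big)^2+\sum_{k,l}v_kv'_la_{kl}^2. \tag{A3}$$

The next two lemmas concern a set of labels $H$ with $\pi(H)\le\delta\le1$, where $\delta>0$. We write $\sigma^2=\delta/n+K/n^2$. A function of labels is evaluated on twins through their labels.

**Lemma 1.** *Let $f$ be symmetric, take values in $[0,1]$, and vanish outside $H\times H$. Suppose $\varphi=\sum\pi_k\pi_lf(k,l)\ge C\delta\sqrt K/n$. With probability at least $1-\beta/4$ over the labels, there are nonnegative weights $x$ on the row twins and $y$ on the column twins such that*
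$$\|x\|_1,\|y\|_1\le C'\delta,\qquad\|x\|_2^2,\|y\|_2^2\le C'\sigma^2,\qquad\sum_{a,b}x_ay_bf(a,b)\ge\varphi/2,$$
*where $C'$ depends only on $\beta$.*

*Proof.* Let $w_k=E\lfloor P_k/2\rfloor$. Give each kept twin with label $k\in H$ the weight $\pi_k/w_k$, and give all other twins weight zero. By (A2),
$$\pi_k^2/w_k\le C(\pi_k/n+1/n^2).$$
Thus $E\|x\|_1\le\delta$ and $E\|x\|_2^2\le C\sigma^2$. Markov's inequality gives the norm bounds, and the same argument applies to $y$.

The sum $F=\sum x_ay_bf(a,b)$ has mean $\varphi$. Since $\sum_l\pi_lf(k,l)\le\delta$, (A2) and (A3) give
$$\operatorname{Var}F\le C\left(\frac{\delta\varphi}n+\frac{K\delta^2}{n^2}+\frac\varphi{n^2}+\frac{K\delta}{n^3}+\frac{K^2}{n^4}\right).$$
Put $\varphi_0=\delta\sqrt K/n$. From $\varphi_0\le\varphi\le\delta^2$ we get $\delta\ge\sqrt K/n$. The variance is therefore at most $C(\varphi_0\varphi+\varphi_0^2)$, and Chebyshev's inequality finishes the proof. ∎

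**(3) Power of the fast test.** Apply Lemma 1 with $H$ equal to all labels, $\delta=1$ and $f=|\Sigma|$. We have $m_{kl}\ge\lfloor n_k/2\rfloor\lfloor n'_l/2\rfloor$, so Cauchy–Schwarz gives
$$\Delta/2\le\|x\|_2\|y\|_2\sqrt S\le C'\sigma^2\sqrt S .$$
Also $(K\wedge n)\sigma^4\le4\varepsilon_1^2$. Hence $\Delta\ge C\varepsilon_1$ implies the hypothesis of (S).

**(4) Power of the scan.**

**Lemma 2.** *If $\varphi=\sum_{k,l\in H}\pi_k\pi_l\Sigma(k,l)^2\ge C\delta\sigma\sqrt{\log n}$, then the scan test rejects with probability at least $1-\beta$.*

*Proof.* Apply Lemma 1 to $\Sigma^2$ restricted to $H\times H$, and condition on labels for which the weights exist. Let $s=\lceil\delta^2/\sigma^2\rceil\le n$. As above, $\delta\ge\sqrt K/n$, so $\sigma^2\le2\delta^2$ and $s\sigma^2\le3\delta^2$.

Draw independent multinomial vectors $u,v$ with $s$ trials and probabilities $x/\|x\|_1$ and $y/\|y\|_1$. Then
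$$E\sum_{a,b}u_av_b\Sigma(a,b)^2\ge\frac{s^2\varphi}{2\|x\|_1\|y\|_1},\qquad 
E\|u\|_2^2\le s+\frac{s^2\|x\|_2^2}{\|x\|_1^2}\le\frac{C''s\delta^2}{\|x\|_1^2},$$
and the corresponding bound holds for $v$. Comparing expectations shows that some realization satisfies
$$\frac{\sum_{a,b}u_av_b\Sigma(a,b)^2}{\|u\|_2\|v\|_2}\ge\frac{s\varphi}{2C''\delta^2}\ge2\sqrt{sL}.$$
The last step uses $\sqrt s\ge\delta/\sigma$. This pair can be chosen using only the labels, and $E Z_{ab}=\Sigma(a,b)^2$. By Hoeffding's inequality, it triggers rejection except with probability $e^{-8sL}$. ∎

**(5) Power of the full test.** If $K\le n$, then $\varepsilon_1\le2\varepsilon_2$ and part (3) suffices. Let $K>n$ and $\Delta\ge C\varepsilon_2$, and define
$$H=\Big\{k:\ \sum_l\pi_l\Sigma(k,l)^2\ge2\sqrt{L/n}\Big\}.$$

First suppose $\pi(H)\ge C_1K^{3/4}/n$, with $C_1$ large. The labels with $\lambda_k\ge1$, or those with $\lambda_k<1$, carry half of $\sum_H\lambda_k$. Using Hölder's inequality in the second case, we get
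$$\sum_{k\in H}(\lambda_k^4\wedge\lambda_k)\ge\min\{C_1/8,(C_1/8)^4\}.$$
By (A2), some label in $H$ has four rows with probability at least $1-\beta/2$. Given the row labels, its row average consists of i.i.d. terms with mean at least $2\sqrt{L/n}$. Step 3 then rejects except with probability $e^{-4L}$.

Otherwise, put $\delta=\min(1,C_1K^{3/4}/n)\ge\pi(H)$. By Jensen's inequality and symmetry, cells outside $H\times H$ contribute at most $2(4L/n)^{1/4}\le\Delta/2$ to $\Delta$. Cauchy–Schwarz then gives
$$\sum_{k,l\in H}\pi_k\pi_l\Sigma(k,l)^2\ge\frac{\Delta^2}{4\delta^2}.$$
Since $\sigma\le\sqrt{2K}/n$, Lemma 2 applies once $\Delta^2\ge C\delta^3\sqrt{K\log n}/n$. This follows from $\Delta\ge C\varepsilon_2$, because
$$\delta^3\sqrt K/n\le C\min\{K^{11/4}/n^4,\ \sqrt K/n\}.\qquad∎$$

### Proof of Theorem 3

The upper bound follows from Theorem 2 and $\varepsilon^*\le1/4$. For the lower bound, we construct a null mixture and an alternative mixture at total variation distance at most $\eta_0=(1-\alpha-\beta)/2$. In this proof, $n_k$ counts all vertices with label $k$.

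**(1) The case $K\le4n$.** Take $\pi$ uniform on $K'=K\wedge n$ labels. Under the null, let every $\mu_{kl}$ be uniform. Under the alternative, take $p_1=p_2=0$ and $w=\pm t$, with independent uniform signs for $k\le l$. Then $\Delta=t/4$.

Given the labels, let $r_{kl}\le n_kn_l$ be the number of vertex pairs in cell $(k,l)$. The second moment of the likelihood ratio is
$$\prod_{k\le l}\frac{(1+t^2)^{r_{kl}}+(1-t^2)^{r_{kl}}}2\le\exp\Big\{\frac{t^4}2\Big(\sum_kn_k^2\Big)^2\Big\}.$$
Since $E\sum n_k^2\le2n^2/K'$, Markov's inequality shows that the distance is at most $\eta_0$ for $t=c\sqrt{K'}/n$. Thus $\varepsilon^*\gtrsim\varepsilon_1$.

**(2) The hiding experiment.** Let $J=K-1$. Choose parameters $h\le\min(n,J/4)$, $N\le h^2/J$ and $t\le1/32$, with $h\to\infty$. Put $\lambda=\sqrt{N/J}$, so that $J\lambda\le h$.

Label $K$ is a background label with intensity $2n$. Each other label is independently *heavy*, with probability $h/J$ and intensity $1$, or *light*, with intensity $\lambda$. Let $\pi$ be proportional to the intensities. Draw independent Poisson counts $n_k$ with these intensities, and order the vertices at random.

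Under $\mathbf P_0$, all $\mu_{kl}$ with $k\le l$ are independent draws from $\nu_0$. Under $\mathbf P_1$, cells joining two distinct light labels use $\nu_1$ instead.

With probability $1-o(1)$ there are at most $2h$ heavy labels. The total intensity then lies in $[2n,5n]$, and at least $J/2$ labels are light. On this event the model drawn under $\mathbf P_1$ satisfies
$$\Delta\ge\frac{JNt}{800n^2},\qquad\Delta_2\ge\frac{JNt^2}{3200n^2}. \tag{A4}$$
With probability $1-o(1)$ the number of vertices lies in $[n,6n]$. Any test for $n$ vertices can therefore be run on the first $n$, with its error bounds increased by $o(1)$.

Given the counts, the types are independent. A label $k\le J$ with count $s$ is light with probability
$$\theta(s)\le e\,(J/h)\,\lambda^s. \tag{A5}$$

**Lemma 3.** *There is $c_0>0$ such that the following holds for large $n$. Take $h=n$ and $\lambda\le n^{-1/8}$, and suppose*
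$$t\le c_0,\qquad t^2N^2\le c_0n,\qquad t^4N\le c_0\log n .$$
*Suppose also that either*
$$\text{(I)}\ \ N^2\le c_0J\qquad\text{or}\qquad\text{(II)}\ \ N^4\big(e^{nt^4/c_0}-1\big)\le c_0nJ^2 .$$
*Then $\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le\eta_0$, and hence $\varepsilon^*\ge JNt/(800n^2)$.*

*Proof.* Fix a small $\omega\in(0,1/2)$, and choose $c_0$ small in terms of $\omega$. Let $G$ be the event that:

- there are at most $6n$ vertices;
- at most $N/\omega$ light labels have count at least $2$;
- no light label has count above $3$ in case (I), or above $9$ in case (II).

The second condition fails with probability at most $\omega/2$. The third fails with probability at most $J\lambda^4\le c_0$ in case (I), and at most $J\lambda^{10}\le n^{-1/8}$ in case (II). Hence $\Pr(G)\ge1-\omega$.

Let $\ell_{kl}$ be the ratio $Q_1^{n_kn_l}/Q_0^{n_kn_l}$, evaluated on cell $(k,l)$. Averaging over the types given the counts, define
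$$\mathcal L=E_{\rm types}\Big[1_G\prod_{k<l\text{ both light}}\ell_{kl}\Big].$$
Then $\mathcal L\le d\mathbf P_1/d\mathbf P_0$ and $E_0\mathcal L\ge1-\omega$. Consequently
$$\mathrm{TV}\le E_0(1-\mathcal L)_+\le(E_0\mathcal L^2-1+2\omega)^{1/2}. \tag{A6}$$

Take two conditionally independent copies of the types. Let $X_j$ count the labels that are light in both copies and have count at least $j$. On $G$, Theorem 1 shows that a cell light in both copies contributes a factor $E_0\ell_{kl}^2\le1+\tau$ to the second moment, where $\tau=C_2t^4$. The factor equals one if $n_kn_l\le3$, and every other cell also contributes one. At most $X_2^2+6nX_4$ cells contribute more than one. By Cauchy–Schwarz,
$$(E_0\mathcal L^2)^2\le E\big[e^{2\tau X_2^2}1\{X_2\le N/\omega\}\big]\cdot E\,e^{12\tau nX_4}. \tag{A7}$$
In case (I) the last factor can be omitted, since $X_4=0$ on $G$.

Unconditionally, $X_2$ and $X_4$ are binomial. A label is light with count $s$ with probability at most $\lambda^s/s!$. By (A5), their means satisfy
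$$\zeta_2\le eN^2/n,\qquad\zeta_4\le eN^4/(nJ^2).$$
In case (II), the last factor of (A7) is at most $\exp\{\zeta_4(e^{12\tau n}-1)\}\le e^\omega$.

For the first factor, put $z_0=\sqrt{\omega/(2\tau)}$. The event $X_2\le z_0$ contributes at most $e^\omega$. Since $\Pr(X_2=z)\le\zeta_2^z/z!$, each integer $z\in(z_0,N/\omega]$ contributes at most $\psi(z)^z$, where
$$\psi(z)=e\zeta_2e^{2\tau z}/z .$$
The function $\log\psi$ is convex, so it suffices to bound $\psi$ at the endpoints. Using $N=J\lambda^2\le n^{7/8}$, we find
$$\psi(z_0)\le e^3c_0\sqrt{2C_2/\omega}\le\omega,\qquad\psi(N/\omega)\le e^2n^{-1/8+2C_2c_0/\omega}\le\omega .$$
These integers contribute at most $\sum_{z\ge1}\omega^z\le2\omega$. Thus $E_0\mathcal L^2\le1+O(\omega)$, and (A6) proves the claim for small $\omega$. ∎

**(3) Choice of parameters.** Put $J_1=n^{5/4}(\log n)^{1/4}$, and let $c_1$ be a sufficiently small constant.

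For $4n\le J\le J_1$, take
$$N=\min(n^{3/4},n^2/J),\qquad t^2=c_1n/N^2 .$$
Then $\lambda\le n^{-1/8}$ and $t^4N\le nt^4\le c_1^2\log n$. If $J\le n^{5/4}$, then $nt^4=c_1^2$ and $N^4\le nJ^2$. If $J>n^{5/4}$, then $N^4/(nJ^2)\le n^{-1/2}$. Condition (II) holds in both cases, so $\varepsilon^*\gtrsim J/n^{3/2}\asymp\varepsilon_1$.

For $J>J_1$, monotonicity now gives $\varepsilon^*\gtrsim(\log n/n)^{1/4}$. Next take
$$N=\min(\sqrt{c_0J},\,n^2/J),\qquad t=c_1\min\{1,\ \sqrt n/N,\ (\log n/N)^{1/4}\}.$$
Lemma 3 applies with condition (I). Since $JN/n^2\gtrsim\min(1,K/n^{3/2})$, it yields
$$\varepsilon^*\gtrsim\min\left\{1,\ \frac K{n^{3/2}},\ \frac{K^{11/8}(\log n)^{1/4}}{n^2},\ \frac{(K\log n)^{1/4}}{n^{1/2}}\right\}.$$
Adding the last two lower bounds gives $\varepsilon^*\gtrsim\min(1,\varepsilon_1,\varepsilon_2)$. ∎

### Proof of Theorem 4

By Theorem 1, we can fix a universal rational $t>0$ such that $Q_1^r\le2Q_0^r$ for all $r\le9$. Then $2Q_0^r-Q_1^r$ is a probability distribution.

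**(1) The reduction.** Consider the hiding experiment with $h$ polynomially related to $n$, and with
$$N\le h^{1/2-a}\quad\text{for a fixed rational }a\in(0,1/2). \tag{A8}$$
We show that PC rules out a polynomial-time test of $\mathbf P_0$ against $\mathbf P_1$ with total error at most $\alpha+\beta+o(1)$.

Given a graph on $M$ vertices, let $n$ be the largest integer with $h^{1+a}\le M$. For our choices of $h$ this gives $M\asymp h^{1+a}$. Set $\kappa=\lceil eMN/h\rceil$. Then $\kappa=O(h^{1/2})=O(M^{1/(2+2a)})$, so PC applies. Construct the data as follows.

1. Draw the labels from their marginal law, which is the same under $\mathbf P_0$ and $\mathbf P_1$. Abort if more than $4h$ vertices have a label other than $K$. This has probability $o(1)$.
2. Independently mark each label $k\le J$ with count $s\in\{2,3\}$, with probability $\theta(s)M/\kappa$. This is at most one by (A5). Assign distinct vertices of the input graph to the marked labels.
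3. Fill a cell joining two distinct marked labels from $Q_1^r$ if their assigned vertices are adjacent, and from $2Q_0^r-Q_1^r$ otherwise. Here $r\le9$ is the size of the cell. Fill every other cell from $Q_0^r$, with its own size $r$.

This takes polynomial time. Rounding the sampling probabilities to polynomially small accuracy changes the output law by $o(1)$.

If the input is $G(M,1/2)$, each cell joining marked labels has law $\frac12Q_1^r+\frac12(2Q_0^r-Q_1^r)=Q_0^r$, independently. The output is therefore within $o(1)$ of $\mathbf P_0$.

Now suppose the input has a planted clique. Sampling $j$ balls without replacement from a two-colour urn of $M$ balls is within total variation $4j/M$ of sampling with replacement (Diaconis and Freedman 1980). We use at most $4h=o(M)$ input vertices. At a cost of $o(1)$, their clique indicators may thus be taken i.i.d. Bernoulli$(\kappa/M)$.

Call a label *planted* if it is marked and its vertex is in the clique. Labels with count $s\in\{2,3\}$ are then planted independently with probability $\theta(s)$. Given this set, cells joining two distinct planted labels have law $Q_1^r$, all other cells have law $Q_0^r$, and the cells are independent.

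Under $\mathbf P_1$, no light label has count four or more, except with probability $J\lambda^4=N^2/J=o(1)$. On that event, a cell joining a light singleton to another light label has size at most three, so its law is $Q_1^r=Q_0^r$. The light labels of count two or three therefore play exactly the role of the planted labels, and the output is within $o(1)$ of $\mathbf P_1$. Running the test on this output contradicts PC.

**(2) Choice of parameters.** Take $h=n$. If $1<\gamma\le3/2$, take $N=n^{1/2-a}$ with $a<\eta$. By (A4), $\Delta\ge n^{-\eta}K/n^{3/2}$ with probability $1-o(1)$.

If $3/2<\gamma<2$, take $N=n^2/J$. It satisfies (A8) for $a<\gamma-3/2$, and (A4) gives $\Delta\ge t/800$. If $\gamma\ge2$, use only $\lfloor n^{7/4}\rfloor$ of the labels. ∎

### Proof of Theorem 5

**(1) Power.** We use the notation from the proof of Theorem 2. Let $\lambda_0=K^{-1/8}$ and $H=\{k:\lambda_k\le\lambda_0\}$. Take $\delta=\min(1,4K\lambda_0/n)$, so that $\sigma^2\le5K/n^2$ and
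$$\delta\sigma\le CK^{11/8}/n^2 .$$
If $H\times H$ contributes at least half of $\Delta_2$, Lemma 2 applies.

Otherwise, let $\mathcal E=\{(k,l):\lambda_k>\lambda_0,\ \lambda_l\le\lambda_k\}$, and put $a_{kl}=\lambda_k\lambda_l\Sigma(k,l)^2$ on $\mathcal E$ and zero elsewhere. By symmetry,
$$\Phi=\sum_{k,l} a_{kl}\ge n^2\Delta_2/64 .$$
Set $\xi_k=\lfloor P_k/4\rfloor/E\lfloor P_k/4\rfloor$ and $\xi'_l=P'_l/\lambda_l$. Their variances satisfy $v_k\le C/(\lambda_k^4\wedge\lambda_k)$ and $v'_l=1/\lambda_l$. Since $\sum_la_{kl}\le\lambda_k\min(n,K\lambda_k)$, we have
$$v_k\sum_la_{kl}\le C(n+K\lambda_0^{-2}),\qquad v'_l\sum_ka_{kl}\le n,\qquad v_kv'_la_{kl}\le C\lambda_0^{-3}.$$
By (A3), $F=\sum a_{kl}\xi_k\xi'_l$ has mean $\Phi$ and variance at most $C\Phi(n+K^{5/4})$. The hypothesis on $\Delta_2$ then gives $F\ge\Phi/2$ with probability at least $1-\beta/4$.

Finally, $m_{kl}\ge\lfloor n_k/4\rfloor n'_l$, and $E\lfloor P_k/4\rfloor\ge c\lambda_0^3\lambda_k$ for $k\notin H$. When the kept vertices are actual vertices and $F\ge\Phi/2$, it follows that
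$$S\ge c\lambda_0^3F\ge cK^{-3/8}\Phi/2\ge CK .$$
So (S) applies.

**(2) Hardness.** Use the reduction from Theorem 4 with $h=\lfloor J/4\rfloor$ and $N=h^{1/2-a}$, where $a<\eta$. By (A4), the alternative satisfies $\Delta_2\gtrsim K^{3/2-a}/n^2$ with probability $1-o(1)$. This exceeds $K^{3/2-\eta}/n^2$ for large $n$. ∎
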